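\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Lo}{L^*}
\newcommand{\So}{S^*}
\newcommand{\tO}{\widetilde O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\frob}[1]{\lVert #1\rVert_F}
\newcommand{\sd}{\textbf{SD-RPCA}}
\newcommand{\nsd}{\textbf{N-RPCA}}
\newcommand{\core}{\textbf{Core}}
\newcommand{\elim}{\textbf{Eliminate}}
\newcommand{\cert}{\textbf{Certify}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\title{Robust PCA in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
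We study the time needed for robust PCA, in which an $n\times n$, $\mu$-incoherent, rank-$r$ matrix must be recovered after an adversary overwrites a $c/(\mu^2r)$ fraction of each row and column. We give an algorithm that returns an \emph{exact} factorization in $O(rn\log n)+\tO((\mu^2r)^\omega)$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. The previous bound was $\tO(\mu^4r^3n)$. Our leading term is the output size times one logarithm, whatever the incoherence and the condition number. It is optimal up to a constant: we prove that even adaptive algorithms must read that many entries. The corruptions can then be listed in $O(n^2)$ expected time, so for bounded $\mu$ the whole decomposition takes linear time up to rank $n^{0.84}$. A variant tolerates arbitrary dense noise $N$, has error $O(\frob N)$, and runs in time $\tO(\mu^2rn+\poly(\mu^2r))$.
\end{abstract}

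\section{Introduction}
This paper concerns the running time of robust principal component analysis (RPCA), the task of separating a low-rank matrix from sparse errors of arbitrary size:
\begin{equation*}
\text{RPCA:}\qquad\text{find the rank-$r$ matrix }\Lo\in\R^{m\times n}\text{ given access to the entries of }M=\Lo+\So .
\end{equation*}
We take $m\le n$. The problem was posed in \cite{CSPW11,CLMW11} and is the standard model for PCA with gross errors and for background subtraction in video. If $\Lo$ is $\mu$-incoherent, it can be recovered when a fraction $\rho=O(1/(\mu^2r))$ of every row and column is corrupted, and this order is the best possible \cite{HKZ11,NNS14}.

The algorithm of \cite{NNS14} takes $\tO(r^2mn)$ time. Cherapanamjeri, Gupta and Jain \cite{CGJ16} showed that most of $M$ need not be read. They subsample $M$ and solve a robust matrix completion problem, using $\tO(\mu^4r^2n)$ entries and $\tO(\mu^4r^3n)$ time when $n=O(m)$. (That count assumes a fast exact SVD; see \cite{KLL23}.) They asked whether $O(rn\log n)$ observations suffice, and they remarked that their measured running time looked linear in $r$. Since the answer consists of about $r(m+n)$ numbers, this suggests a stronger question:

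{\em Can RPCA be solved exactly, with an $\Omega(1/(\mu^2r))$ fraction of corruptions, in $O(rn\log n)$ total time?}

We show that it can, apart from an additive term $\tO((\mu^2r)^\omega)$ (Theorem~\ref{thm:main}), and that no algorithm does better (Theorem~\ref{thm:lower}). For any constant $\mu\ge2$ and all $r\le n^{0.72}$, the complexity of square RPCA is therefore $\Theta(rn\log n)$.

The obstacle is that outliers are normally found by forming residuals. Evaluating a rank-$r$ estimate on $rn$ entries already takes $r^2n$ operations by the usual method. Kelner et al.\ \cite{KLL23} call this \emph{verification time}. The fastest completion algorithms we know of for uniform samples \cite{CLY26,Har26} run in $\tO(\mu^2r^2n)$ time, with no corruptions present. Our algorithm forms residuals only inside one small submatrix. Everywhere else it locates the errors of a row from $O(\log n)$ inner products.

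{\bf Row and column sampling}: The closest earlier methods solve RPCA on a submatrix and extend the solution by projection or regression \cite{MTJ11,LLSG14,RA17,CHHN21}. We keep this outline. Robust CUR \cite{CHHN21} reads $O(rn\log n)$ entries when $\mu$ and the condition number $\kappa$ are bounded, but takes $\tO(r^3n)$ time. Without corruptions, the sampled rows and columns already form a skeleton factorization \cite{CD13}. Our result says that robustness multiplies its $O(rn)$ cost by $\Theta(\log n)$.

{\bf Error correction}: Correcting a few errors in a matrix product is known to be cheaper than computing the product \cite{GLL17,Roc18}. In those works the factors are given, whereas here they are unknown and every row and column may be damaged. We also borrow information sets \cite{Pra62}, fingerprints \cite{Fre79}, syndrome decoding \cite{Mas69} and matroid sampling \cite{Kar98}.

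The contributions are as follows.\\[2pt]
{\bf (a) Exact recovery} of a factorization of $\Lo$ in $O(rn\log n)+\tO((\mu^2r)^\omega)$ operations, and of all entries of $\Lo$ and $\So$ with an additional term $O(mn)$.\\[2pt]
{\bf (b) A matching lower bound} for randomized adaptive algorithms.\\[2pt]
{\bf (c) Stable recovery} within a constant factor of any dense noise, in time $\tO(\mu^2rn+\poly(\mu^2r))$.

{\bf Notations}: We write $\nu=\mu^2r$. $X[A,B]$ is a submatrix, and a colon stands for all indices. A vector is $d$-sparse if it has at most $d$ nonzero entries. We fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations; $\omega=2.372$ is allowed \cite{VXXZ24}. $\tO$ hides powers of $\log n$ and, for approximate algorithms, of the logarithm of the inverse relative accuracy. We assume that $n$ exceeds an absolute constant.

{\bf Paper Organization}: Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} states the results and outlines the main proof. Complete proofs are in the Appendix.

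\section{Algorithm}\label{sec:alg}
Throughout, let
\begin{equation}\label{eq:par}
d=\lceil6\log_2n\rceil,\qquad b=32d,\qquad K=\lceil1024\,\nu d\rceil,\qquad\Lambda=\{1,\dots,n^8\}.
\end{equation}
Algorithm~\ref{alg:main} (\sd, for syndrome decoding) draws a list $I$ of $K$ rows and a list $J$ of $K$ columns, uniformly and independently with replacement. Repeated draws count as distinct rows or columns. We call $M_0=M[I,J]=L_0+S_0$ the \emph{core}. The algorithm first recovers $L_0$ exactly. From $L_0$ it extracts disjoint sets $I_1,\dots,I_b$ of sampled rows and $J_1,\dots,J_b$ of sampled columns, each a basis of the row or column space of $\Lo$. Then
\begin{equation}\label{eq:cur}
\Lo=CWR,\qquad C=\Lo[:,J_1],\quad W=\Lo[I_1,J_1]^{-1},\quad R=\Lo[I_1,:].
\end{equation}
This form has size $O(rn)$ and can be applied to a vector in $O(rn)$ time. It remains to find $C$ and $R$.

Fix a row $i$ and let $y_a=M[i,J_a]$. Most of $y_1,\dots,y_b$ contain no error. If $y_a$ is one of them, then $C[i,:]=y_aT_a$, where
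\[
T_a=\Lo[I_1,J_a]^{-1}\Lo[I_1,J_1]
\]
is known from the core. This product would cost $r^2$, so we avoid it. For any fixed vector $g$, the number $y_a(T_ag)$ costs only $O(r)$ once $T_ag$ is stored. One random $g$ identifies a clean $y_a$ by a majority vote. The $2d$ columns of the Vandermonde matrix $\Phi=(x^{t-1})_{x\in[r],t\in[2d]}$ then reveal the sparse error in $y_1$.

\begin{algorithm}[t]
\caption{$(C,W,R)=\sd(M,\nu)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw $I\in[m]^K$ and $J\in[n]^K$; $L_0\leftarrow\core(M[I,J])$; $r\leftarrow\rank L_0$
\STATE For $a=1,\dots,b$, let $I_a$ ($J_a$) be the lexicographically first basis among the unused rows (columns) of $L_0$
\STATE Draw $g\in\Lambda^r$; store $T_a$, $T_ag$ and $T_a\Phi$ for all $a\in[b]$
\FOR{$i=1$ to $m$}
\STATE Read $y_a=M[i,J_a]$ and compute $y_a(T_ag)$ for all $a\in[b]$; pick an $a$ that gives the majority value
\STATE If $r\le2d$, set $C[i,:]\leftarrow y_aT_a$
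\STATE Otherwise find the $d$-sparse $e$ with $e\Phi=y_1\Phi-y_a(T_a\Phi)$, and set $C[i,:]\leftarrow y_1-e$
\ENDFOR
\STATE Repeat Lines 3--8 on $M^\top$ to obtain $R$
\STATE {\bf Return}: $C$, $L_0[I_1,J_1]^{-1}$, $R$
\end{algorithmic}
\end{algorithm}

{\bf Solving the core}: These exact tests need $L_0$ exactly, and we can spend only about as much as a Gaussian elimination. Algorithm~\ref{alg:core} keeps sets $\cR,\cC$ of suspect rows and columns, and knows $L_0$ outside $\cR\times\cC$. Each round halves $|\cR|+|\cC|$ using two subroutines.

The first, \elim\ (Algorithm~\ref{alg:elim}), runs $2d$ eliminations that share their pivot columns but have disjoint pivot rows. It repairs most rows, without knowing which. The second, $\cert(X)$, finds rows that are certainly correct. It draws independent $g_1,\dots,g_K\in\Lambda^{4d}$ and returns the indices that occur in some linear dependency among the vectors $g_i\otimes X[i,:]$.

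\begin{algorithm}[t]
\caption{$L_0=\core(M_0)$}\label{alg:core}
\begin{algorithmic}[1]
\STATE $X\leftarrow M_0$, $\cR\leftarrow[K]$, $\cC\leftarrow[K]$
\FOR{$\lceil\log_24K\rceil$ rounds}
\STATE Find a largest invertible submatrix $X[A,B]$ of $X[\cR^c,\cC^c]$ (possibly empty)
\STATE $Y\leftarrow X[\cR,\cC]-X[\cR,B]\,X[A,B]^{-1}X[A,\cC]$
\STATE $E\leftarrow\elim(Y)$, padded with zeros to size $K\times K$; zero every row of $E$ that is not $d$-sparse
\STATE $X'\leftarrow X-E$, $\cR'\leftarrow[K]\setminus\cert(X')$
\STATE Repeat Lines 5--6 with rows and columns exchanged to obtain $X''$ and $\cC'$
\STATE $X\leftarrow M_0$, with the rows outside $\cR'$ copied from $X'$ and the columns outside $\cC'$ from $X''$
\STATE $\cR\leftarrow\cR'$, $\cC\leftarrow\cC'$
\ENDFOR
\STATE {\bf Return}: $X$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$E=\elim(Y)$}\label{alg:elim}
\begin{algorithmic}[1]
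\STATE $E\leftarrow0$; $P,B_1,\dots,B_{2d}\leftarrow\emptyset$; write $Z$ for the current union of the $B_a$
\FOR{each column $j$ of $Y$, in order}
\STATE $z_a\leftarrow Y[:,j]-Y[:,P]\,Y[B_a,P]^{-1}Y[B_a,j]$ for all $a\in[2d]$
\IF{every $z_a$ has at least $2d$ nonzero entries outside $Z$}
\STATE Greedily pick distinct $i_1,\dots,i_{2d}\notin Z$ with $z_a(i_a)\neq0$; add $j$ to $P$ and each $i_a$ to $B_a$
\ELSE
\STATE Take a $z_a$ that fails the test, zero its entries in $Z$, and store it as $E[:,j]$
\ENDIF
\ENDFOR
\STATE {\bf Return}: $E$
\end{algorithmic}
\end{algorithm}

{\bf Algorithm for noisy data}: A second algorithm, \nsd, follows the same plan with stable components. It learns an approximate parity check from the core, compresses it to $O(\log^2n)$ rows, and decodes by hard thresholding. It is given in Appendix~\ref{app:noise}.

\section{Analysis}\label{sec:analysis}
The first two assumptions are the usual ones for RPCA \cite{NNS14,CGJ16}. The third fixes the model of computation.

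\begin{assumption}
\textbf{Rank and incoherence:} $\Lo$ has rank $r\ge1$ and SVD $U^*\Sigma^*(V^*)^\top$, with $\|e_i^\top U^*\|_2^2\le\nu/m$ and $\|e_j^\top V^*\|_2^2\le\nu/n$ for all $i,j$. The value $\nu=\mu^2r\le n$ is known.
\end{assumption}
\begin{assumption}
\textbf{Sparsity:} In every row and every column of $\So$, the fraction of nonzero entries is at most $\rho=10^{-4}/\nu$. Their positions and values are arbitrary.
\end{assumption}
\begin{assumption}
\textbf{Access:} $M$ is fixed before the algorithm runs. Reading a chosen entry, an exact arithmetic operation, a comparison and a random draw each cost one operation.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions 1--3, Algorithm~\ref{alg:main} returns the exact factorization \eqref{eq:cur} with probability at least $1-n^{-3}$. It reads $O(rn\log n+\mu^4r^2\log^2n)$ entries of $M$ in two batches, and its number of operations is
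\[
O(rn\log n)+\tO\big((\mu^2r)^\omega\big).
\]
\end{theorem}
No accuracy parameter, condition number or bound on $n/m$ appears. Fast matrix multiplication is used only in the second term. The next result shows that the first term cannot be reduced.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following holds for $m=n\ge C_0\nu$ and $\mu\ge2$. Any randomized adaptive algorithm that recovers $\Lo$ with probability at least $2/3$, on every input satisfying Assumptions 1 and 2, reads at least
\[
c_0\big(rn\log(n/\nu)+\mu^4r^2\big)
\]
entries in the worst case.
\end{theorem}
Whenever the first term in the running time dominates, $\nu\le n^{2/\omega}$ and so $\log(n/\nu)=\Omega(\log n)$. The two theorems then agree up to a constant. For bounded $\mu$, the second term is the cost of one matrix inversion up to logarithms. An output of the form \eqref{eq:cur} cannot avoid that cost: for any invertible $A\in\R^{r\times r}$, the matrix $\Lo=A\otimes\mathbf 1\mathbf 1^\top$ has $\mu=1$, and its $W$ is a permutation of $A^{-1}$. Table~\ref{tab} compares the bounds.

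\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{RPCA for $n\times n$ matrices. The result of \cite{YPCC16} also requires a smaller $\rho$.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
&Entries read&Operations\\\hline
Alternating projections \cite{NNS14}&$n^2$&$\tO(r^2n^2)$\\\hline
Gradient descent \cite{YPCC16}, bounded $\kappa$&$\tO(\mu^4r^2n)$&$\tO(\mu^4r^4n)$\\\hline
PG-RMC \cite{CGJ16}&$\tO(\mu^4r^2n)$&$\tO(\mu^4r^3n)$\\\hline
Robust CUR \cite{CHHN21}, bounded $\mu,\kappa$&$O(rn\log n)$&$\tO(r^3n)$\\\hline
\sd\ (Theorem~\ref{thm:main})&$O(rn\log n)+\tO(\nu^2)$&$O(rn\log n)+\tO(\nu^\omega)$\\\hline
Lower bound (Theorem~\ref{thm:lower})&\multicolumn{2}{c|}{$\Omega(rn\log(n/\nu)+\nu^2)$}\\\hline
\end{tabular}
\end{table}

{\bf Result for the full decomposition}: Often $\So$ is wanted too. Multiplying out \eqref{eq:cur} would cost $rmn$ by the usual method, but $M$ already contains almost all of the product.
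\begin{corollary}[Linear-time RPCA]\label{cor:full}
Under Assumptions 1--3, all entries of $\Lo$ and $\So$ can be computed, with probability at least $1-2n^{-3}$, in $O(mn+rn\log n)+\tO((\mu^2r)^\omega)$ expected operations. For $m=n$ and $\mu^2r\le n^{0.84}$, this is $O(n^2)$.
\end{corollary}

{\bf Result for noisy data}: The linear dependence on $rn$ does not rely on exact low rank. Here we also allow square roots at unit cost.
\begin{theorem}\label{thm:noise}
Let $M=\Lo+\So+N$ with $N$ arbitrary, and let Assumptions 1--3 hold. Given $r$, a bound $\sigma\ge\frob\Lo+\frob\So+\frob N$ and $\epsilon\in(0,\sigma)$, \nsd\ reads $O(\mu^2rn\log n)$ entries in one batch. It returns $\widehat C\in\R^{m\times K}$, $\widehat W\in\R^{K\times K}$ of rank at most $r$, and $\widehat R\in\R^{K\times n}$ such that, with probability at least $0.9$,
\[
\frob{\widehat C\widehat W\widehat R-\Lo}\le C_1\frob N+\epsilon
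\]
for an absolute constant $C_1$. It uses $O\big(\mu^2rn\log^3n\,\log\frac{n\sigma}\epsilon\big)+\poly\big(\mu^2r,\log\frac{n\sigma}\epsilon\big)$ operations.
\end{theorem}

\subsection{Proof Outline for Theorem~\ref{thm:main}}
Sampling leaves $b=32d$ disjoint bases on each side, but only $d$ corruptions in any row or column (Lemma~\ref{lem:sample}). The bases occupy $br=O(r\log n)$ of the $K$ sampled columns, and only these are read in full. This is why $\mu$ is absent from the leading term. Each row then needs $b$ fingerprints and $2d$ syndromes, at cost $O(r)$ each.

In the core, disjoint bases imply that deleting $z$ rows or columns lowers the rank of $L_0$ by at most $z/b$. So the matrix $Y$ of Algorithm~\ref{alg:core} is a corrupted matrix of rank at most $t=(|\cR|+|\cC|)/b$. It need not be incoherent, but \elim\ still repairs all but $7dt$ of its rows (Lemma~\ref{lem:elim}). \cert\ accepts no wrong row, and rejects at most $8dt$ rows (Lemma~\ref{lem:cert}). Hence
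\[
|\cR'|+|\cC'|\le16dt=\tfrac12(|\cR|+|\cC|),
\]
and $O(\log K)$ rounds, each costing $O(dK^\omega)$, recover $L_0$.

\section{Conclusion}
Robust PCA costs $\Theta(\log n)$ operations per degree of freedom, plus linear algebra on one matrix of side $O(\mu^2r\log n)$. Our algorithms choose which entries to read. Whether time $\tO(rn)$ is possible when only a sparse uniform sample is available remains open. Theorem~\ref{thm:main} concerns exact arithmetic, and we make no claim about floating point behavior. We have not optimized the constants or the polynomial in Theorem~\ref{thm:noise}, and we report no experiments.

\clearpage
\section{Appendix}
The appendix has five parts: shared lemmas, followed by the proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:full}, Theorem~\ref{thm:noise} and Theorem~\ref{thm:lower}. The parameters are those of \eqref{eq:par}.

\subsection{Common Lemmas}
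We first collect the known results that we use.

\begin{lemma}\label{lem:known}\leavevmode
\begin{enumerate}
\item \cite{IMH82} For a $k\times l$ matrix with $k\le l$, the lexicographically first row and column bases, a largest invertible submatrix and its inverse, and a basis of the left kernel can be found in $O(lk^{\omega-1})$ operations.
\item \cite{Mas69} A $d$-sparse $e\in\R^r$ is determined by $e\Phi$, and can be computed from it in $O(d^2+rd)$ operations.
\item \cite{Rad42,Lov77} If $v_i$ is a generic vector of a subspace $V_i$ for each $i\in A$, then the rank of $\{v_i\}_{i\in A}$ is $\min_{B\subseteq A}\big(|A\setminus B|+\dim\sum_{i\in B}V_i\big)$.
\item \cite{Tro12} Let a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\tau$, have the identity as its mean. Then its eigenvalues lie in $[\frac12,\frac32]$ with probability at least $1-2re^{-1/(10\tau)}$.
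\item \cite{BD09}, \cite[Theorem 6.18]{FR13} Suppose $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\frac18\|x\|_2^2$ for all $3d$-sparse $x$. Let $u=As+z$ with $s$ $d$-sparse. Put $x_0=0$, and let $x_{t+1}$ keep the $d$ largest entries in magnitude of $x_t+A^\top(u-Ax_t)$. Then $\|x_t-s\|_2\le2^{-t}\|s\|_2+5\|z\|_2$.
\item \cite{CW13,NN13} Given $X\in\R^{m\times K}$, in $O(mK)+\poly(K)$ operations one can compute a matrix $B$ with $O(K^2)$ rows such that, with probability $0.99$, $\frac12\|Xx\|_2\le\|Bx\|_2\le\frac32\|Xx\|_2$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{definition}
The rows of $X$ are \emph{$k$-spread} if $\rank X-\rank X[Z^c,:]\le|Z|/k$ for every set $Z$ of rows. Spread columns are defined in the same way.
\end{definition}
The left side is the dimension of the space of vectors in the column space of $X$ that are supported on $Z$. We use three elementary facts.
\begin{itemize}
\item[(F1)] The rows of $\Lo$ are $(m/\nu)$-spread, and its columns are $(n/\nu)$-spread. Indeed, the projector onto a subspace of the range of $U^*$ supported on $Z$ has trace at most $\sum_{i\in Z}\|e_i^\top U^*\|_2^2\le|Z|\nu/m$.
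\item[(F2)] Rows containing $k$ disjoint bases are $k$-spread, since some basis meets $Z$ in at most $|Z|/k$ rows.
\item[(F3)] A rank-$q$ matrix with $s$-sparse columns has at most $sq$ nonzero rows, since $q$ of its columns span the others.
\end{itemize}

Let $\Pi_1\in\R^{K\times m}$ and $\Pi_2\in\R^{n\times K}$ be the sampling matrices defined by $\Pi_1X=\sqrt{m/K}\,X[I,:]$ and $X\Pi_2=\sqrt{n/K}\,X[:,J]$. Part 2 of the next lemma is a form of Karger's sampling theorem \cite{Kar98}. We prove it because we need the greedy procedure to find the bases.

\begin{lemma}\label{lem:sample}
With probability at least $1-3n^{-5}$, all of the following hold.
\begin{enumerate}
\item Every row of $\So[:,J]$ and every column of $\So[I,:]$ is $d$-sparse.
\item $L_0$ has rank $r$, and Line 2 of Algorithm~\ref{alg:main}, applied to $L_0$, finds $b$ disjoint row bases and $b$ disjoint column bases of size $r$.
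\item The squared singular values of $\Pi_1U^*$ and $\Pi_2^\top V^*$ lie in $[\frac12,\frac32]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each count in part 1 is binomial with mean at most $\rho K\le0.11d$. It reaches $d$ with probability at most $(0.11e)^d\le2^{-d}\le n^{-6}$, and there are at most $2n$ counts. Part 3 is Lemma~\ref{lem:known}.4 with $\tau=\nu/K$, and fails with probability at most $4re^{-100d}$.

For part 2, start with empty sets $B_1,B_2,\dots$, and put each sampled row of $\Lo$ into the first set whose span does not contain it. Zero rows are discarded. The spans are nested, with that of $B_1$ the largest. Let $u_a=r-|B_a|$ and $G_a=u_1+\dots+u_a$. A new sample lowers $G_a$ by one exactly when it lies outside the span of $B_a$. Deleting all such rows from $\Lo$ lowers its rank by $u_a$, so by (F1) this has probability at least $u_a/\nu$.

Let $\Psi=\sum_{a\ge1}2^{-a}G_a$. Initially $\Psi=2r$, and always $\sum_a2^{-a}u_a=\Psi/2$. So each sample multiplies $\mathbb E\Psi$ by at most $1-\frac1{2\nu}$. If $u_b\ge1$ then $\Psi\ge2^{-b}$. By Markov's inequality, $B_1,\dots,B_b$ are all bases except with probability $2r\,2^be^{-K/(2\nu)}\le2re^{-400d}$. The same holds for columns.

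A row basis and a column basis meet in an invertible submatrix, so $\rank L_0=r$. The rows of $L_0$ therefore have the same dependencies as those of $\Lo[I,:]$. Finally, $B_a$ is the lexicographically first basis among the rows outside $B_1,\dots,B_{a-1}$, so $B_a=I_a$. Columns are treated identically.
\end{proof}

\subsection{Algorithm \sd}
In this part we assume the conclusions of Lemma~\ref{lem:sample}. By (F2), the rows and the columns of $L_0$ are $b$-spread.

\begin{lemma}\label{lem:elim}
Let $Y=F+S$ have at most $K$ rows and columns, where $\rank F\le t$ and the columns of $S$ are $d$-sparse. Then $E=\elim(Y)$ has $2d$-sparse columns and differs from $S$ in at most $7dt$ rows. It can be computed in $O(dK^\omega)$ operations.
\end{lemma}
\begin{proof}
The sparsity of $E$ is immediate. Each $Y[B_a,P]$ stays invertible, because the new pivot $z_a(i_a)$ is a nonzero Schur complement.

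Consider the final sets $P,B_a,Z$. Let $H$ be the set of nonzero rows of $S[:,P]$, so $|H|\le d|P|$. The $|P|$ rows of $Y[B_a,P]$ are independent, and those outside $H$ are rows of $F[:,P]$. Hence $|B_a\setminus H|\le t$. The $2d$ sets $B_a$ are disjoint, so
\[
2d(|P|-t)\le|H|\le d|P|.
\]
Thus $|P|\le2t$ and $|H\cup Z|\le2dt+2dt=4dt$.

Let $A$ be the complement of $H\cup Z$. By construction, every column of $(Y-E)[A,:]$ lies in the span of $Y[A,P]=F[A,P]$. So the columns of $(S-E)[A,:]=(Y-E-F)[A,:]$ lie in the column space of $F[A,:]$. They are also $3d$-sparse. By (F3), at most $3dt$ rows of $(S-E)[A,:]$ are nonzero. This gives $7dt$ rows in total.

For the running time, we recurse on intervals of columns. A call on $w$ columns receives, for each $a$, the matrix $Y_a$ of their residuals with respect to all earlier pivots. It processes the left half, obtaining new pivot columns $P'$ and new pivot rows $B_a'$. It then processes the right half $D$ with the residuals
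\[
Y_a[:,D]-Y_a[:,P']\,Y_a[B_a',P']^{-1}Y_a[B_a',D].
\]
These are the correct residuals, since eliminating pivots in two batches is the same as eliminating them together. The update costs $O(dKw^{\omega-1})$, and a single column costs $O(dK)$. As $\omega>2$, the total is $O(dK^\omega)$.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $X=L_0+\Delta$, where $\Delta$ has $3d$-sparse columns and $2d$-sparse rows. Let $D$ be the set of nonzero rows of $\Delta$. With probability at least $1-K(K+1)/|\Lambda|$, the set $A=\cert(X)$ satisfies $A\cap D=\emptyset$ and $|A^c|\le\frac87|D|$. It can be computed in $O(dK^\omega)$ operations.
\end{lemma}
\begin{proof}
Let $k=4d$. The set $A$ is the support of the left kernel of a $K\times kK$ matrix, which gives the running time. Let $f(B)$ be the rank of $\{g_i\otimes X[i,:]\}_{i\in B}$. Then $A=\{i:f([K]\setminus i)=f([K])\}$ is determined by $K+1$ ranks. By the Schwartz--Zippel lemma, they all take their generic values with the stated probability. So we may take the $g_i$ generic. Lemma~\ref{lem:known}.3 with $V_i=\R^k\otimes X[i,:]$ gives, for every set $B$,
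\begin{equation}\label{eq:rado}
f(B)=\min_{B'\subseteq B}\big(|B\setminus B'|+k\rank X[B',:]\big).
\end{equation}
All dependencies are supported in $A$, so $f(A\setminus i)=f(A)$ for each $i\in A$. If a minimizer in \eqref{eq:rado} for $B=A$ omitted some $i\in A$, we would have $f(A\setminus i)\le f(A)-1$. Hence the minimizer is $A$ itself. This means that $f(A)=k\rank X[A,:]$ and that the rows of $X[A,:]$ are $k$-spread.

\emph{No wrong row is accepted.} Let $\Delta'=\Delta[A,:]$ have rank $q$. By (F3) it has at most $3dq$ nonzero rows and at most $2dq$ nonzero columns. Let $q_1$ be the dimension of the intersection of the row spaces of $\Delta'$ and $L_0$. The columns of $L_0$ are $b$-spread, so $q_1\le2dq/b=q/16$.

The image of $\ker L_0$ under $\Delta'$ has dimension $q-q_1$. On $\ker L_0$, the matrices $\Delta'$ and $X[A,:]$ agree. So this image lies in the column space of $X[A,:]$ and is supported on at most $3dq$ rows. Therefore $q-q_1\le3dq/k=3q/4$. Adding the two bounds gives $q\le13q/16$. Thus $q=0$, that is, $A\cap D=\emptyset$.

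\emph{Few rows are rejected.} Indices outside $A$ occur in no dependency, so $f(D^c)=f(A)+|A^c|-|D|$. Also $f(D^c)\le kr$, because $X[D^c,:]=L_0[D^c,:]$. Hence
\[
|A^c|-|D|\le k\big(r-\rank L_0[A,:]\big)\le k|A^c|/b=|A^c|/8.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:core}
With probability at least $1-n^{-5}$, $\core(M_0)=L_0$. The cost is $O(dK^\omega\log K)$ operations.
\end{lemma}
\begin{proof}
There are $O(\log K)$ calls to \cert, and $K=O(n\log n)$. So the failure probabilities in Lemma~\ref{lem:cert} sum to at most $n^{-5}$. We show by induction that $X$ equals $M_0$ on $\cR\times\cC$ and $L_0$ elsewhere. This holds at the start.

Under this hypothesis $Y=F+S_0[\cR,\cC]$, where $F$ is a submatrix of the Schur complement of $L_0[A,B]$ in $L_0$. By Sylvester's rank inequality and spread,
\[
\rank F\le r-\rank L_0[\cR^c,\cC^c]\le\big(r-\rank L_0[\cR^c,:]\big)+\big(r-\rank L_0[:,\cC^c]\big)\le\frac{|\cR|+|\cC|}b=:t.
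\]
By Lemma~\ref{lem:elim}, $E$ differs from $S_0[\cR,\cC]$ in at most $7dt$ rows. A row of $E$ that is not $d$-sparse is among these, so zeroing it does not raise the count.

Now $X'-L_0$ has at most $7dt$ nonzero rows, and it has $3d$-sparse columns and $2d$-sparse rows. By Lemma~\ref{lem:cert}, the rows of $X'$ outside $\cR'$ are correct, and $|\cR'|\le8dt=(|\cR|+|\cC|)/4$. The same holds for $X''$ and $\cC'$. So the hypothesis is preserved and $|\cR|+|\cC|$ is at least halved. After $\lceil\log_24K\rceil$ rounds it is zero. Each round costs $O(dK^\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:sample} and \ref{lem:core}, Lines 1--2 succeed except with probability $4n^{-5}$. Every row of $\Lo$ is a combination of the rows $\Lo[I_1,:]$. Therefore $\Lo[i,J_a]T_a=\Lo[i,J_1]$ for all $i$ and $a$, and
\[
y_aT_ag=\Lo[i,J_1]\,g+\So[i,J_a]\,T_ag.
\]
For each $i$, at most $d$ of the $32d$ vectors $\So[i,J_a]$ are nonzero. So the majority value is $\Lo[i,J_1]g$. If $\So[i,J_a]\ne0$, then $\So[i,J_a]T_a\ne0$ because $T_a$ is invertible, and the last term vanishes with probability at most $1/|\Lambda|$. Thus, except with probability $2nb/|\Lambda|$, a clean set is picked for every row and every column.

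For a clean $y_a$, Line 6 is correct. In Line 7, $y_1\Phi-y_aT_a\Phi=\So[i,J_1]\Phi$, so $e=\So[i,J_1]$ by Lemma~\ref{lem:known}.2. The output is therefore \eqref{eq:cur}, with total failure probability below $n^{-3}$.

The algorithm reads $K^2$ entries and then $(m+n)br$ more. Lines 1--3 cost $\tO(K^\omega)=\tO(\nu^\omega)$. For each row, the fingerprints cost $O(br)$ and the majority costs $O(b)$. Line 6 costs $O(r^2)=O(rd)$ when $r\le2d$, and Line 7 costs $O(rd+d^2)=O(rd)$ otherwise. All rows and columns together cost $O(rn\log n)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:full}}
Run \sd. We then find the rows of $\So$ in $d$ independent trials, using the peeling method of \cite{GM11}.

Let $w=\lceil n/r\rceil$. Since $\nu\ge r$, each row has $s\le10^{-4}w$ corruptions. A trial draws two uniformly random maps $h_1,h_2:[n]\to[w]$ and a vector $g\in\Lambda^n$. We call the $2w$ fibers of $h_1$ and $h_2$ buckets. Let $H\in\R^{n\times4w}$ have two columns per bucket: its indicator vector, and the restriction of $g$ to it. Each row of $H$ has four nonzero entries, so $W(RH)$ costs $O(rn+r^2w)=O(rn)$. For each unfinished row $i$, we compute
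\[
\So[i,:]H=M[i,:]H-C[i,:](WRH)
\]
in $O(n+rw)=O(n)$ operations. This gives $\alpha=\sum_j\So_{ij}$ and $\alpha'=\sum_jg_j\So_{ij}$ over each bucket.

If a bucket has $\alpha\ne0$, scan it for a $j$ with $\alpha'=g_j\alpha$. If one is found, record $\So_{ij}=\alpha$, subtract this entry from both of its buckets, and scan those two again. Stop when no scan succeeds, or after $w$ removals. Declare the row finished if every $\alpha'$ is zero.

Compare this with an ideal run, in which a scan succeeds exactly when one corruption remains in the bucket, and the row finishes exactly when none remains. The ideal run does not depend on $g$. The actual run departs from it only if a fixed nonzero linear form in $g$ vanishes. There are $O(dmn^2)$ tests overall, so this has probability at most $n^{-4}$.

View the corruptions of row $i$ as edges $(h_1(j),h_2(j))$ of a bipartite multigraph. The ideal run removes leaves, so it finishes if the graph is a forest. The expected number of cycles is at most $\sum_{l\ge1}(s/w)^{2l}<1/2$. Thus each row takes at most two trials in expectation, and all rows finish except with probability $m2^{-d}\le n^{-5}$.

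The scans of one trial cost $O(n+s(1+n/w))=O(n)$ per row in expectation. The expected total is $O(mn+drn)$, and $\Lo=M-\So$ costs $mn$ more. On the failure events the cost is still $O(dmn^2)$, which contributes a negligible amount to the expectation.\qed

\subsection{Algorithm \nsd}\label{app:noise}
In this part the core is rescaled: $M_0=\Pi_1M\Pi_2=L_0+S_0+N_0$. We write $\mathrm{Id}$ for the identity. Let $\delta$ be a small enough constant multiple of $\epsilon$, let $T=\lceil\log_2(n\sigma/\delta)\rceil$, and let
\[
\cQ=\{Q\in\R^{K\times K}:\ 0\preceq Q\preceq\mathrm{Id},\ Q_{jj}\le1/(512d)\text{ for all }j\}.
\]
Let $\mathcal P_d$ be a Frobenius projection onto the matrices with $d$-sparse rows and columns. Computing it is a maximum weight degree-constrained bipartite subgraph problem, which takes $\poly(K)$ time.

\begin{algorithm}[ht]
\caption{$(\widehat C,\widehat W,\widehat R)=\nsd(M,r,\nu,\sigma,\epsilon)$}
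\begin{algorithmic}[1]
\STATE Draw $I,J$; read $M[I,:]$ and $M[:,J]$; $S^{(0)}\leftarrow0$
\FOR{$t=0$ to $T$}
\STATE $X_t\leftarrow M_0-S^{(t)}$; find $Q_t\in\cQ$ minimizing $\langle X_t^\top X_t,\mathrm{Id}-Q\rangle$ to within $\delta^2$
\STATE $S^{(t+1)}\leftarrow\mathcal P_d(M_0-X_tQ_t)$
\ENDFOR
\STATE Draw $A\in\R^{\ell\times K}$, $\ell=\Theta(d\log K)$, with independent $\mathcal N(0,(\mathrm{Id}-Q_T)/\ell)$ rows
\STATE For each row $y_i$ of $M\Pi_2$, run the iteration of Lemma~\ref{lem:known}.5 on $u=Ay_i$, and set $\widehat C[i,:]\leftarrow y_i-x_T$
\STATE Repeat Lines 2--7 on $M^\top$, with separate variables, to obtain $\widehat R$
\STATE Use Lemma~\ref{lem:known}.6 to compute sketches $B$ of $\widehat C$ and $D^\top$ of $\widehat R^\top$
\STATE Find $W_1$ minimizing $\frob{B(W_1X_T-\mathrm{Id})}$ to within $\delta$, subject to $\|BW_1\|_2\le3$
\STATE Find $\widehat W$ of rank at most $r$ minimizing $\frob{B(\widehat W-W_1)D}$ to within $\delta$
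\end{algorithmic}
\end{algorithm}

Assume the conclusions of Lemma~\ref{lem:sample}. Let $\eta^2=\frob{N_0}^2+\frob{N\Pi_2}^2+\frob{\Pi_1N}^2$, and write $\xi=\eta+\delta$.

\begin{lemma}\label{lem:soft}
$\frob{X_T-L_0}=O(\xi)$ and $\frob{L_0(\mathrm{Id}-Q_T)^{1/2}}=O(\xi)$.
\end{lemma}
\begin{proof}
Let $P_U,P_V$ project onto the column and row spaces of $L_0$. By Lemma~\ref{lem:sample}.3, their diagonal entries are at most $2\nu/K$, so both belong to $\cQ$. For $Q\in\cQ$ and $2d$-sparse $x$, bounding a principal submatrix by its trace gives $x^\top Qx\le\|x\|_2^2/256$.

Fix $t$ and put $Q=Q_t$, $\Delta_t=S_0-S^{(t)}$ and $E=X_t-L_0=\Delta_t+N_0$. Let
\[
a=\frob{L_0(\mathrm{Id}-Q)^{1/2}},\qquad v=\tfrac1{16}\frob{\Delta_t}+\eta.
\]
The rows and columns of $\Delta_t$ are $2d$-sparse, so $\frob{P_UE}\le v$ and $\frob{EQ^{1/2}}\le v$. Comparing $Q$ with the feasible point $P_V$ gives
\[
a^2+2\big\langle L_0(\mathrm{Id}-Q),P_UE\big\rangle+\frob E^2-\frob{EQ^{1/2}}^2\le\frob{E(\mathrm{Id}-P_V)}^2+\delta^2\le\frob E^2+\delta^2.
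\]
Hence $a^2\le2av+v^2+\delta^2$, and so $a\le\frac52v+\delta$. Next,
\[
M_0-X_tQ-S_0=L_0(\mathrm{Id}-Q)+N_0(\mathrm{Id}-Q)-\Delta_tQ
\]
has Frobenius norm at most $a+v$. Since $S_0$ is feasible for $\mathcal P_d$,
\[
\frob{\Delta_{t+1}}\le2(a+v)\le\tfrac12\frob{\Delta_t}+7\eta+2\delta.
\]
As $\frob{\Delta_0}\le n\sigma$, we get $\frob{\Delta_T}\le14\eta+5\delta$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We have $\mathbb E\eta^2=3\frob N^2$, so $\eta\le20\frob N$ with probability at least $0.99$.

\emph{Decoding.} Write $A=GF$, where $F=(\mathrm{Id}-Q_T)^{1/2}$ and $G$ has independent $\mathcal N(0,1/\ell)$ entries. For $3d$-sparse $x\ne0$, the ratio $\|Fx\|_2^2/\|x\|_2^2$ lies in $[1-\frac3{512},1]$. The vectors $Fx$ lie in at most $K^{3d}$ subspaces of dimension at most $3d$. By the standard net argument \cite[Chapter 9]{FR13}, $G$ preserves squared norms on one such subspace to within $1\pm0.1$, except with probability $e^{O(d)-\Omega(\ell)}$. For a large enough constant in $\ell$, the hypothesis of Lemma~\ref{lem:known}.5 therefore holds with probability $0.99$.

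Write $y_i=s_i+z_i$, where $s_i$ is row $i$ of $\So\Pi_2$ and $z_i$ is row $i$ of $(\Lo+N)\Pi_2$. Each $s_i$ is $d$-sparse, so it is estimated with error at most $2^{-T}\|s_i\|_2+5\|Az_i\|_2$. By Lemmas~\ref{lem:sample}.3 and \ref{lem:soft},
\[
\mathbb E_G\sum_i\|Az_i\|_2^2=\frob{(\Lo+N)\Pi_2F}^2\le\big(\sqrt2\,\frob{L_0F}+\eta\big)^2=O(\xi^2).
\]
Also $2^{-T}\frob{\So\Pi_2}\le\delta$. By Markov's inequality and symmetry, with probability $0.96$,
\begin{equation}\label{eq:CR}
\frob{\widehat C-\Lo\Pi_2}=O(\xi),\qquad\frob{\widehat R-\Pi_1\Lo}=O(\xi).
\end{equation}

\emph{The middle factor.} Both sketches succeed with probability $0.98$. Let $Z_0=U^*(\Pi_1U^*)^+$. Then $\|Z_0\|_2\le\sqrt2$ and $Z_0L_0=\Lo\Pi_2$, so $\frob{Z_0X_T-\widehat C}=O(\xi)$. Multiplying on the left by the projector $\widehat C\widehat C^+$ preserves both bounds. So $\widehat C^+Z_0$ is feasible in Line 10, with value $O(\xi)$. It follows that $Z=\widehat CW_1$ has $\|Z\|_2\le6$ and $\frob{ZX_T-\widehat C}=O(\xi)$. Therefore
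\[
(Z\Pi_1\Lo-\Lo)\Pi_2=(ZX_T-\widehat C)-Z(X_T-L_0)+(\widehat C-\Lo\Pi_2)
\]
has norm $O(\xi)$. The rows of $Z\Pi_1\Lo-\Lo$ lie in the row space of $\Lo$. By Lemma~\ref{lem:sample}.3, removing $\Pi_2$ costs a factor of at most $\sqrt2$. Together with \eqref{eq:CR}, this gives $\frob{\widehat CW_1\widehat R-\Lo}=O(\xi)$.

The best rank-$r$ approximation of $\widehat CW_1\widehat R$ is then within $O(\xi)$ of it. This approximation has the form $\widehat CW_2\widehat R$ with $\rank W_2\le r$. Hence
\[
\frob{\widehat C(\widehat W-W_1)\widehat R}\le4\frob{B(W_2-W_1)D}+4\delta\le9\frob{\widehat C(W_2-W_1)\widehat R}+4\delta=O(\xi).
\]
This proves the error bound. The failure probabilities sum to at most $0.07+3n^{-5}<0.1$.

\emph{Running time.} Line 7 costs $O(\ell KT)=O(\nu T\log^3n)$ per row, and Line 9 costs $O(nK)+\poly(K)$. Lines 3 and 10 are convex programs of size $\poly(K)$ over explicit bounded sets, taking $BW_1$ as the variable in Line 10. The ellipsoid method solves them in $\poly(K,T)$ operations. Line 6 needs a Cholesky factor, and Line 11 needs an approximate truncated SVD of $BW_1D$. These also cost $\poly(K,T)$.
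\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
By averaging over the algorithm's random choices, it suffices to consider deterministic algorithms on a random input. Let $h=\lceil n/\nu\rceil$ and $s=\lfloor\rho n\rfloor$. Since $\mu\ge2$, we have $rh\le n/2$. For large $C_0$, the number $s$ is large and $s/(2h)\ge\gamma:=10^{-4}/8$.

\emph{The input distribution.} Start with $r$ disjoint all-ones $h\times h$ blocks on the diagonal. From the zero rows, form $s$ disjoint groups of $\lfloor n/(2s)\rfloor$ rows. A \emph{cell} is the intersection of one row of a group with the $h$ columns of one block. Each group has $k\ge rn/(4s)$ cells.

Independently, each group is \emph{active} with probability $1/2$. An active group picks a uniformly random cell and sets $\Lo=1$ on it. It then sets $\So=-1$ on a uniformly random set of $s$ entries of that cell. The resulting $\Lo$ consists of $r$ all-ones blocks on disjoint rows and columns, with sides at least $h$. So Assumption 1 holds. At most $s$ rows are corrupted, each in $s$ entries, so Assumption 2 holds.

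\emph{The first term.} Let $t=\lfloor\ln s/(2\ln(1/\gamma))\rfloor$. Then $1\le t\le s/2$ and $\gamma^t\ge s^{-1/2}$. Suppose the algorithm reads at most $stk/16$ entries. Call a group \emph{undecided} if at most $tk/2$ of its entries were read and all of them were zero. At most $s/8$ groups receive more than $tk/2$ queries. By Hoeffding's inequality, at least $s/4$ groups are inactive except with probability $e^{-s/8}$. In that case at least $s/8$ groups are undecided.

Condition on the queries and their answers. This imposes a separate constraint on each group, so the groups remain independent. In an undecided group, at least half of the cells received at most $t$ queries. If such a cell is the chosen one, all its queries return zero with probability at least $((s-t)/h)^t\ge\gamma^t$. So the posterior odds that the group is active are at least $\frac12s^{-1/2}$.

Being inactive is at least as likely as any particular choice of cell. Hence any guess for $\Lo$ on this group is correct with probability at most $(1+\frac12s^{-1/2})^{-1}$. The overall success probability is at most
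\[
e^{-s/8}+\big(1+\tfrac12s^{-1/2}\big)^{-s/8},
\]
which is below $2/3$ for large $s$. So more than $stk/16\ge trn/64=\Omega(rn\log(n/\nu))$ queries are necessary.

\emph{The second term.} Take $\So=0$ and keep $r-1$ of the diagonal blocks. Place the last block uniformly at one of $\lfloor n/(2h)\rfloor^2\ge\nu^2/64$ disjoint positions in the unused rows and columns. An algorithm making $q$ queries is correct for at most $q+1$ positions, so $q\ge\nu^2/96-1$. Combining the two bounds proves the theorem.\qed

\end{document}
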